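# Optimal discretization of inverse problems beyond Hilbert scales. A rate–distortion formula for the minimal error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately an element $x$ of a compact convex symmetric set $\mathcal M$ can be recovered from $n$ optimally chosen non-adaptive observations of $Ax$ under Gaussian white noise of level $\delta$. The bounded operator $A$ and the error norm are arbitrary. A lower bound is given by Shannon's distortion–rate function of the worst prior, at the rate carried by the first $n$ principal components of the data. We prove that a random orthonormal design of $13n$ elements attains this bound up to a factor of order $\log^{3/2}n$, as soon as $A\mathcal M$ is covered by $e^n$ balls of radius $\delta\sqrt n$. Under a condition on Gaussian widths a fixed design suffices.

The analogous formula holds for random selections from a system given beforehand, provided that all but $n$ of its functionals stay below the noise level. There the exponent $3/2$ is sharp. Under the same proviso, random Fourier coefficients are optimal up to this factor for every translation invariant problem.

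Non-adaptivity is essential. We construct convex symmetric classes on which two stages of observation reach the best possible accuracy at polynomial cost, while every non-adaptive design needs exponentially many elements.

*Key words and phrases.* Ill-posed problems, information complexity, Gaussian white noise, optimal design, rate–distortion theory.

## 1. Introduction and statement of the main problem

How many noisy observations does an ill-posed equation require, and which ones should be taken? Mathé and Pereverzev [17] answered this for problems in Hilbert scales. There the minimal error behaves like a sum of two terms. One is a Gelfand number, which ignores the noise. The other is the best possible accuracy, which ignores the number of observations. They remark that other Banach spaces may behave differently. Indeed, outside Hilbert scales this sum can be far below the minimal error. Our aim is to find its replacement.

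Let $(Y,\|\cdot\|)$ be a separable real Banach space and let $\mathcal M\subset Y$ be compact, convex and symmetric. Let $A$ be a bounded linear operator from $Y$ into a separable Hilbert space $(H,|\cdot|)$. The unknown $x\in\mathcal M$ is observed through
$$
y_i=\lambda_i(x)+\delta\xi_i, \tag{1.1}
$$
with independent standard Gaussian $\xi_i$. We consider two kinds of designs of size $n$.

**(F) Free designs.** Here $\lambda_i=\langle A\,\cdot\,,\varphi_i\rangle$ for any orthonormal system of at most $n$ elements $\varphi_i\in H$. As in [17], no observation is repeated.

**(G) Given designs.** A bounded sequence $(\lambda_i)_{i\ge1}$ in $Y^*$ is given beforehand, and we select at most $n$ indices. The sequence may come from an orthonormal system. Repetitions are covered by listing each functional infinitely often.

A *method* draws its design at random, independently of $x$ and of the noise. It then computes an approximation $u$ from the design and the data, possibly with further randomization. The minimal error is
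$$
r_n=r_n(\delta):=\inf_{u}\ \sup_{x\in\mathcal M}\mathbf E\|x-u\|,
$$
the infimum being over methods of size $n$. We write $r_n^{\rm fix}$ if the design must be non-random, and $\mathcal E:=\inf_n r_n$ for the best possible accuracy. Unlike [17], we use the first moment of the error.

For a random element $X$ with finitely many values in $\mathcal M$ let
$$
\Lambda_n(X):=\sup\Big\{\sum_i\mathbf E\lambda_i(X)^2:\ (\lambda_i)\text{ is a design of size }n\Big\}.
$$
In case (F) this is the sum of the $n$ largest eigenvalues of $\mathbf E(AX\otimes AX)$. In case (G) it is the supremum of the sums of $n$ of the numbers $\mathbf E\lambda_i(X)^2$. With $I$ denoting mutual information in nats, the distortion–rate function of $X$ is
$$
\Delta_X(R):=\inf\{\mathbf E\|X-\hat X\|:\ I(X;\hat X)\le R\}.
$$
Our main object is
$$
\rho_n=\rho_n(\delta):=\sup_X\ \Delta_X\Big(\frac{\Lambda_n(X)}{2\delta^2}\Big). \tag{1.2}
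$$
This quantity involves no estimator, and the design enters only through second moments.

**Example 1.** Let $\mathcal M$ be the unit ball of $\ell_1^m$, with Euclidean error, $A=\mathrm{Id}$, $\delta=m^{-1/4}$ and $n=\lfloor\sqrt m/4\rfloor$. As $m\to\infty$, both $\mathcal E$ and the $n$th Gelfand number tend to zero. But for $X$ uniform on $\pm e_1,\dots,\pm e_m$ we have $\Lambda_n(X)=n/m$, so the rate in (1.2) is at most $1/8$. This does not suffice to learn the sign of $X$. Lemma 1 and Proposition 1 below give $r_n\ge\rho_n\ge1/2$. The effect is known as noise folding [3, 5].

The bound $r_n\ge\rho_n$ is Shannon's. We show that it is essentially the only obstruction once $n$ exceeds a threshold set by the noise level. Put
$$
L_n:=2+\lceil\log_2n\rceil .
$$
Throughout, $c$ and $C$ denote positive absolute constants.

- In case (F), if $A\mathcal M$ is covered by $e^n$ balls of radius $\delta\sqrt n$, then $r_{13n}\le CL_n^{3/2}\rho_n$. Under a Gaussian width condition the same bound holds for $r^{\rm fix}_{2n}$ (Theorem 1).
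- In case (G), if all but $n$ of the $\lambda_i$ are bounded by $\delta$ on $\mathcal M$, then $r_{4n}\le CL_n^{3/2}\rho_n$, and the exponent $3/2$ cannot be lowered (Theorem 2, Proposition 2).
- For translation invariant problems, under the last condition, random subsets of the trigonometric system match all free designs up to the same factor (Theorem 3).
- Sequential designs escape the formula. They can be exponentially smaller than non-adaptive ones, even for direct observations and Euclidean error (Theorem 4).

In a Hilbert scale with smoothness $\mu$ and an operator of step $a$, the covering condition means $n\gtrsim\delta^{-1/(\mu+a+1/2)}$. This is the information complexity found in [17]. Some condition of this kind is needed, see Remark 1.

Earlier work falls into three groups. If the experiment is prescribed, minimax risks on general convex sets are known for a single linear functional (Donoho [7]) and for the Euclidean norm with direct data (Neykov [18], following Yang and Barron [25]). Juditsky and Nemirovski [12] treat indirect data when the set and the dual unit ball are spectratopes.

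If the design is to be optimized, the classical theory of Kiefer and Wolfowitz [13] and its rounding results [2] concern linear estimators in linear models. For noisy information in general we refer to Plaskota [20].

Finally, for sparse vectors, lower bounds valid for all designs were derived from second moments by Aeron, Saligrama and Zhao [1] and by Candès and Davenport [5]. Gaussian designs on $\ell_p$-balls were analysed by Donoho, Johnstone, Maleki and Montanari [8]. We know of no earlier matching upper bound for arbitrary convex symmetric sets and norms. The sources of our techniques are named where they are used.

## 2. Minimal errors: Lower bounds

We use standard facts on mutual information from [6]. In particular, for a random vector $W$ and an independent standard Gaussian $\xi$ in $\mathbb R^k$,
$$
I(W;W+\xi)\le\frac k2\log\Big(1+\frac{\mathbf E|W|^2}{k}\Big)\le\frac12\mathbf E|W|^2. \tag{2.1}
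$$
An integrable $\hat X$ can be approximated in mean by finitely valued functions of itself, and these carry no more information. Hence finitely valued $\hat X$ suffice in the definition of $\Delta_X$.

**Proposition 1.** *In both cases (F) and (G) we have $r_n\ge\rho_n$ for all $n$ and $\delta>0$.*

*Proof.* Apply a method of size $n$ to a random $X$. The design is independent of $X$. Conditioning on it and using (2.1) gives $I(X;u)\le\Lambda_n(X)/(2\delta^2)$. So $\mathbf E\|X-u\|\ge\Delta_X(\Lambda_n(X)/(2\delta^2))$. □

**Lemma 1.** (a) *For a uniform random sign $\omega$, an element $h$ of a normed space and any $\hat X$,*
$$
\mathbf E\|\omega h-\hat X\|\ge\|h\|\big(1-\sqrt{2I(\omega;\hat X)}\big).
$$
(b) *If $V$ is uniform on $\{-\theta,\theta\}^k$ and $I(V;\hat V)\le k/8$, then $\mathbf E|V-\hat V|\ge\theta\sqrt k/2$.*

*Proof.* Let $\tau$ be the total variation distance between the two conditional laws of $\hat X$. Pinsker's inequality gives $\tau\le\sqrt{2I(\omega;\hat X)}$. Integrating $\|h-u\|+\|h+u\|\ge2\|h\|$ against the minimum of the two laws yields (a).

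For (b), independence gives $\sum_iI(V_i;\hat V_i)\le k/8$. By (a) and concavity of the root, $\mathbf E\|V-\hat V\|_1\ge\theta k/2$. Finally $|\cdot|\ge k^{-1/2}\|\cdot\|_1$. □

## 3. Approximate designs

In the proofs of Sections 3–5 we divide all functionals by $\delta$, and so take $\delta=1$. Following [13], we pass from designs to a convex set $\mathcal Q_n$ of quadratic forms on $Y$. In case (F) it consists of the forms
$$
q(x)=\langle DAx,Ax\rangle,\qquad D\text{ of finite rank},\quad 0\le D\le \mathrm{Id},\quad \operatorname{tr}D\le n .
$$
In case (G) it consists of the forms
$$
q(x)=\sum_id_i\lambda_i(x)^2,\qquad (d_i)\text{ finitely supported},\quad 0\le d_i\le1,\quad \sum_id_i\le n .
$$
Each design of size $n$ gives such a form, so $\Lambda_n(X)\le\sup_{q\in\mathcal Q_n}\mathbf Eq(X)$.

Fix $\rho>\rho_n$. In (1.2) the design may depend on the prior. The first lemma removes this dependence for one rate at a time.

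**Lemma 2.** *For each $k>0$ there is $q_k\in\mathcal Q_n$ with the following property. Every finitely valued $X$ in $\mathcal M$ with $\mathbf Eq_k(X)\le k$ admits a finitely valued $\hat X$ such that*
$$
\mathbf E\|X-\hat X\|\le2\rho,\qquad I(X;\hat X)\le2k .
$$

*Proof.* For a finitely supported probability $\pi$ on $\mathcal M$ and $X\sim\pi$ put
$$
F(\pi):=\inf_{\hat X}\Big\{\frac{\mathbf E\|X-\hat X\|}{\rho}+\frac{I(X;\hat X)}k\Big\},
$$
with finitely valued $\hat X$. For a fixed transition kernel from $X$ to $\hat X$, the first term is affine in $\pi$ and the second is concave. So $F$ is concave.

The forms in $\mathcal Q_n$ are uniformly bounded and uniformly Lipschitz on $\mathcal M$. Their closure $\overline{\mathcal Q}_n$ in $C(\mathcal M)$ is therefore compact and convex. Since $\rho>\rho_n$,
$$
\sup_\pi\ \min_{q\in\overline{\mathcal Q}_n}\Big\{F(\pi)-\frac1{2k}\int q\,d\pi\Big\}\le1 .
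$$
Ky Fan's minimax theorem [9] allows us to interchange the supremum and the minimum. It applies because the expression is concave in $\pi$, and affine and continuous in $q$ on a compact convex set. We obtain one $q^*$ with $F(\pi)\le1+\frac1{2k}\int q^*d\pi$ for all $\pi$.

Choose $q_k\in\mathcal Q_n$ with $|q_k-q^*|\le k/2$ on $\mathcal M$. If $\mathbf Eq_k(X)\le k$, then $F(\pi)\le7/4<2$, which gives the assertion. □

Apply this with $k=1/16$ to $X=\omega h$. By Lemma 1, $h\in\mathcal M$ and $q_{1/16}(h)\le1/16$ imply $\|h\|\le4\rho$. Rescaling gives
$$
\|h\|\le4\rho\,\big(1+4\sqrt{q_{1/16}(h)}\big),\qquad h\in\mathcal M. \tag{3.1}
$$
Let $J=\lceil\log_2n\rceil$. We average the forms belonging to the $L_n$ rates $1/16,1,2,4,\dots,2^J$:
$$
\bar q:=\frac1{L_n}\Big(q_{1/16}+\sum_{j=0}^Jq_{2^j}\Big)\in\mathcal Q_n. \tag{3.2}
$$
This form will prescribe the design in all our upper bounds.

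Consider now any experiment in which the law $P_x$ of the data depends on $x\in\mathcal M$ continuously in total variation. Given a finitely valued $X$ in $\mathcal M$, draw the data from $P_X$. Then draw $X'$ from the posterior distribution, independently of $X$ given the data, and put
$$
Z:=\tfrac12(X-X')\in\mathcal M .
$$
Note that $(X',\text{data})$ has the same law as $(X,\text{data})$.

**Lemma 3.** *Let $c_0\ge1$. Suppose that for every such $X$, and every finitely valued $U$ jointly distributed with $Z$,*
$$
\mathbf E\bar q(Z)\le c_0n,\qquad \mathbf E\bar q\big(\mathbf E[Z\mid U]\big)\le c_0\big(I(Z;U)+1\big). \tag{3.3}
$$
*Then the experiment admits an estimator whose error on $\mathcal M$ is at most $C\sqrt{c_0}\,L_n^{3/2}\rho$.*

*Proof.* Put $t=\sqrt{6c_0L_n}$ and $k_j=2^{J-j}$. We construct finitely valued $Z_0=Z,Z_1,\dots,Z_{J+1}$ in $\mathcal M$ such that
$$
\mathbf E[Z\mid Z_j]=Z_j,\qquad \mathbf E\bar q(Z_j)\le6c_0k_j. \tag{3.4}
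$$
For $j=0$ this follows from (3.3).

Suppose that (3.4) holds for some $j\le J$. Since $q_{k_j}\le L_n\bar q$, we have $\mathbf Eq_{k_j}(Z_j/t)\le k_j$. Lemma 2 provides a finitely valued $U$ with
$$
\mathbf E\|Z_j-tU\|\le2t\rho,\qquad I(Z_j;U)\le2k_j .
$$
We generate $U$ from $Z_j$ with fresh randomness, so that $Z\to Z_j\to U$ is a Markov chain. Let
$$
Z_{j+1}:=\mathbf E[Z_j\mid U]=\mathbf E[Z\mid U].
$$
It lies in $\mathcal M$ by convexity and satisfies the first relation in (3.4). Moreover $I(Z;U)\le2k_j$ and $k_j\ge1$, so (3.3) gives
$$
\mathbf E\bar q(Z_{j+1})\le3c_0k_j=6c_0k_{j+1}.
$$
By Jensen's inequality $\mathbf E\|Z_{j+1}-tU\|\le2t\rho$, and hence $\mathbf E\|Z_j-Z_{j+1}\|\le4t\rho$.

At the end we have $\mathbf Eq_{1/16}(Z_{J+1})\le t^2$, and (3.1) yields $\mathbf E\|Z_{J+1}\|\le20t\rho$. Summing up,
$$
\mathbf E\|X-X'\|=2\,\mathbf E\|Z\|\le8(L_n+4)\,t\rho. \tag{3.5}
$$

Let $\mathcal M_0$ be a finite $\eta$-net of $\mathcal M$. For each prior on $\mathcal M_0$, the element $X'$ is a randomized estimator with values in $\mathcal M_0$ whose Bayes risk obeys (3.5). By the minimax theorem for a finite parameter set, one such estimator obeys (3.5), up to $\eta$, at every point of $\mathcal M_0$. Passing from $x\in\mathcal M$ to a nearest $x_0\in\mathcal M_0$ changes its risk by at most $\eta+\operatorname{diam}(\mathcal M)\,d_{TV}(P_x,P_{x_0})$. This is uniformly small for small $\eta$. □

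Chaining along information rates appears in [4, 15] for suprema of random processes. In Lemma 3 it is applied to the difference of two posterior samples, and convexity keeps every link inside $\mathcal M$.

To verify (3.3) we use the Donsker–Varadhan inequality, in the manner of [22]. If $\bar Z=\mathbf E[Z\mid U]$ and $f_U$ is a linear functional depending on $U$, then
$$
\mathbf Ef_U(\bar Z)\le I(Z;U)+\mathbf E\,\psi(f_U),\qquad\text{where }\ \psi(f):=\log\mathbf Ee^{f(Z)}. \tag{3.6}
$$

**Lemma 4.** *Let $B:Y\to\mathbb R^m$ be bounded and linear, and let the data be $z=Bx+\xi$ with standard Gaussian $\xi$. Then*
$$
\mathbf E|B\,\mathbf E[Z\mid U]|^2\le2I(Z;U),\qquad \mathbf E|BZ|^2\le m .
$$
*If $B\mathcal M$ is covered by $e^n$ balls of radius $\sqrt n$, then also $\mathbf E|BZ|^2\le8n$.*

*Proof.* The vector $\xi'=z-BX'$ is standard Gaussian, and $BZ=(\xi'-\xi)/2$. By convexity, $\mathbf E|BZ|^2\le m$ and $\mathbf E\exp\langle w,BZ\rangle\le\exp(|w|^2/2)$ for all $w$. The first assertion follows from (3.6) with $f_U=\langle B\bar Z,B\,\cdot\,\rangle$.

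For the last assertion assign to each point of $B\mathcal M$ a ball containing it. Let $U$ be the pair of balls assigned to $BX$ and $BX'$. Then $I(Z;U)\le2n$ and $|BZ-B\bar Z|\le2\sqrt n$. Hence $\mathbf E|BZ|^2=\mathbf E|BZ-B\bar Z|^2+\mathbf E|B\bar Z|^2\le8n$. □

## 4. Optimal discretization with free designs

An operator $D$ as in Section 3 may have a rank much larger than $n$, so $D^{1/2}Ax+\xi$ cannot be observed with $n$ functionals. We show that $13n$ functionals nevertheless do as well, up to an absolute constant and in every norm.

The proof corrects a pilot estimate by back-projection, a device familiar from [11, 19]. Here we use the exact conditional law of the back-projection, which allows it to be fed into an arbitrary estimator.

**Lemma 5.** *Let $D$ have finite rank, with $0\le D\le\mathrm{Id}$ and $\operatorname{tr}D\le n$, and put $B=D^{1/2}A$. Suppose that $B\mathcal M$ is covered by $e^n$ balls of radius $\sqrt n$. If an estimator $u_0$ based on $Bx+\xi$ has error at most $\varepsilon$ on $\mathcal M$, then $r_{13n}\le C\varepsilon$ in case (F).*

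*Proof.* Identify the range of $D$ with $\mathbb R^m$.

*Step 1: the design.* Let $G$ be a standard Gaussian $13n\times m$ matrix. Put $\Gamma=GD^{1/2}$ and $\sigma=4\sqrt{13n}$. Chevet's inequality, in Gordon's form, gives
$$
\mathbf E\|\Gamma\|\le\sqrt{\operatorname{tr}D}+\sqrt{13n}\le\sigma/2 .
$$
We draw $G$ conditioned on the event $\|\Gamma\|\le\sigma$, which has probability at least $1/2$. The design is an orthonormal basis of the range of $\Gamma^*$.

The observations determine $\Gamma Ax$ up to Gaussian noise with covariance $\Gamma\Gamma^*\le\sigma^2\mathrm{Id}$. Adding independent noise, we obtain
$$
z=GBx+\sigma\zeta, \tag{4.1}
$$
with standard Gaussian $\zeta$ independent of $G$. The conditioning at most doubles the error. It therefore suffices to estimate $x$ from $(G,z)$ in (4.1) with unconditioned $G$.

*Step 2: the pilot.* Choose $\mathcal N\subset\mathcal M$ with at most $e^n$ elements such that each $x\in\mathcal M$ has some $x^*\in\mathcal N$ with $|B(x-x^*)|\le2\sqrt n\le\sigma$. Let $\tilde x$ minimize over $\mathcal N$ the residual in the first $12n$ equations of (4.1).

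The squared residual of $x'\in\mathcal N$ equals $12n\,v(x')T(x')$. Here $v(x')=\sigma^2+|B(x-x')|^2$, and $T(x')$ has the law of $\chi^2_{12n}/(12n)$. Therefore
$$
v(\tilde x)\le2\sigma^2\,T(x^*)\big/\min_{\mathcal N}T .
$$
We have $\mathbf ET^3\le2$ and $\mathbf ET^{-3n}=\prod_{l=1}^{3n}\frac{12n}{12n-2l}\le2^{3n}$. So $\mathbf E(\min_{\mathcal N}T)^{-3}\le(e^n2^{3n})^{1/n}=8e$. The Cauchy–Schwarz inequality gives
$$
\mathbf E\big(v(\tilde x)/\sigma^2\big)^{3/2}\le C. \tag{4.2}
$$

*Step 3: the correction.* Condition on the first $12n$ equations, and let $G$ and $\zeta$ now denote the last $n$ rows. Put
$$
h=x-\tilde x\in2\mathcal M,\qquad\theta=Bh,\qquad v=\sigma^2+|\theta|^2,\qquad t=\sigma^2/v\in(0,1].
$$
We can compute $w=G\theta+\sigma\zeta$, which has law $N(0,v\,\mathrm{Id})$. Given $w$, the rows of $G$ are independent with laws $N(w_i\theta/v,\Sigma)$, where $\Sigma=\mathrm{Id}-\theta\theta^T/v$. Thus, given $w$,
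$$
W:=\sigma^2\,G^Tw/|w|^2\sim N(t\theta,s^2\Sigma),\qquad s:=\sigma^2/|w| .
$$
Since $\Sigma\le\mathrm{Id}$ and $\det\Sigma=t$, the density of this law is at most $t^{-1/2}$ times that of $N(t\theta,s^2\mathrm{Id})$.

Let $\ell=\max\{2,s\}$. With a fresh standard Gaussian $\xi'$ put
$$
\hat u:=\ell\,u_0\Big(W/\ell+\sqrt{1-s^2/\ell^2}\,\xi'\Big).
$$
As $th/\ell\in\mathcal M$, the density bound shows
$$
\mathbf E\big[\|\hat u-th\|\,\big|\,w\big]\le t^{-1/2}\ell\,\varepsilon .
$$
To remove the unknown factor $t$, put $\hat v=|w|^2/n$ and $\hat h=\hat v\hat u/\sigma^2$. Then
$$
\hat h-h=\frac{\hat v}{\sigma^2}(\hat u-th)+\Big(\frac{\hat v}v-1\Big)h. \tag{4.3}
$$
For the first term we use $\hat v\ell/\sigma^2\le2\hat v/\sigma^2+|w|/n$. The right side has expectation at most $2/t+\sqrt{v/n}\le C/t$.

For the second term, (2.1) and Lemma 1 show that $\|g\|\le2\varepsilon$ whenever $g\in\mathcal M$ and $|Bg|\le1/2$. Taking $g=h/(2\max\{1,|\theta|\})$ gives $\|h\|\le4\varepsilon\sqrt v$. Also $\mathbf E|\hat v/v-1|\le\sqrt{2/n}$, and $v/n=208/t$.

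Thus (4.3) has expected norm at most $Ct^{-3/2}\varepsilon$. By (4.2) the estimator $\tilde x+\hat h$ has error at most $C\varepsilon$. □

For $T\subset H$ let $w(T)=\mathbf E\sup_{y\in T}\langle\xi,y\rangle$ be the Gaussian width, with $\xi$ white noise. We come to the main result.

**Theorem 1.** *Consider free designs.*

(a) *If $A\mathcal M$ is covered by $e^n$ balls of radius $\delta\sqrt n$, then*
$$
\rho_{13n}\le r_{13n}\le C\,L_n^{3/2}\rho_n .
$$
(b) *If $w\big((\mathrm{Id}-P)A\mathcal M\big)\le\delta\sqrt n$ for some orthogonal projection $P$ of rank at most $n$, then*
$$
\rho_{2n}\le r^{\rm fix}_{2n}\le C\,L_n^{3/2}\rho_n .
$$

*Proof.* The lower bounds are Proposition 1. Fix $\rho>\rho_n$, and write the form (3.2) as $\bar q(x)=|Bx|^2$ with $B=D^{1/2}A$.

(a) Since $D^{1/2}$ is a contraction, $B\mathcal M$ inherits the covering property. By Lemma 4, the experiment $Bx+\xi$ satisfies (3.3) with $c_0=8$. Lemmas 3 and 5 give $r_{13n}\le CL_n^{3/2}\rho$. Let $\rho\downarrow\rho_n$.

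(b) The set $T=D^{1/2}(\mathrm{Id}-P)A\mathcal M$ is symmetric, and $w(T)\le\sqrt n$ by the Sudakov–Fernique inequality. For a standard Gaussian matrix $G$ with $n$ rows, the matrix deviation inequality [24, Theorem 9.1.1] states
$$
\mathbf E\sup_{y\in T}\big||Gy|-\sqrt n\,|y|\big|\le Cw(T).
$$
Also $\mathbf E\|GD^{1/2}\|\le2\sqrt n$. By Markov's inequality we may fix one $G$ such that
$$
\|GD^{1/2}\|\le8\sqrt n\qquad\text{and}\qquad|y|\le n^{-1/2}|Gy|+C\quad\text{for all }y\in T .
$$
Let $Q$ be the orthogonal projection onto the sum of the ranges of $P$ and $(\mathrm{Id}-P)D^{1/2}G^T$. Its rank is at most $2n$, and $GD^{1/2}(\mathrm{Id}-P)=GD^{1/2}(\mathrm{Id}-P)Q$. For $h\in\mathcal M$ we obtain
$$
|Bh|\le|PAh|+|D^{1/2}(\mathrm{Id}-P)Ah|\le9\,|QAh|+C .
$$
Lemma 4, applied to $QA$, now shows that the fixed design spanning the range of $Q$ satisfies (3.3) with an absolute $c_0$. Lemma 3 completes the proof. □

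We translate this into information complexity. Let
$$
N(\varepsilon)=\min\{n:r_n\le\varepsilon\},\qquad N^*(\varepsilon)=\min\{n:\rho_n\le\varepsilon\},
$$
and let $\kappa(\delta)$ be the least $n$ satisfying the condition in (a). It is finite because $A\mathcal M$ is compact.

**Corollary 1.** *For free designs $N(\varepsilon)\ge N^*(\varepsilon)$. If $n=\max\{N^*(\varepsilon),\kappa(\delta)\}$ is finite, then $N(CL_n^{3/2}\varepsilon)\le13n$.*

**Remark 1.** A threshold is necessary. Let $\mathcal M$ be the Euclidean unit ball of $\mathbb R^m$ with $m=26n$, and let $A=\mathrm{Id}$. Since $\Lambda_n(X)\ge\frac nm\mathbf E|X|^2$, the choice $\hat X=X+\delta\sqrt{m/n}\,\xi$ shows $\rho_n\le\delta m/\sqrt n$. This tends to zero with $\delta$. On the other hand, let $X$ be uniform on the sphere and let $Q$ project onto a design of size $13n$. By reflection symmetry no method has error below $\mathbf E|X-QX|\ge1/2$.

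## 5. Optimal discretization with designs given beforehand

When the functionals are prescribed, Gaussian designs are not available. We use the weights of the approximate design as sampling probabilities instead.

**Theorem 2.** *Consider case (G), and let $\beta\ge1$. Suppose that $\sup_{x\in\mathcal M}|\lambda_i(x)|\le\beta\delta$ for all but at most $n$ indices $i$. Then*
$$
\rho_{4n}\le r_{4n}\le C\beta\,L_n^{3/2}\rho_n .
$$

*Proof.* Adding noise shows $r_{4n}(\delta)\le r_{4n}(\beta\delta)$. Replacing $X$ by $X/\beta$ in (1.2) shows $\rho_n(\beta\delta)\le\beta\rho_n(\delta)$. So we may take $\beta=\delta=1$.

Let $S$ be the set of exceptional indices. Fix $\rho>\rho_n$, take the weights $d_i$ of the form (3.2), and raise them to $1$ on $S$. The new form $q=\sum_id_i\lambda_i^2$ dominates $\bar q$, and $\sum_id_i\le2n$.

Let $\eta_i$ be independent Bernoulli variables with means $d_i$. We observe the indices with $\eta_i=1$. The data are thus the $\eta_i$ and the numbers $z_i=\eta_i(\lambda_i(X)+\xi_i)$. Put
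$$
V_i=d_i\lambda_i(X)-z_i,\qquad V_i'=d_i\lambda_i(X')-z_i .
$$
The vectors $V$ and $V'$ have the same law, and
$$
d_i\lambda_i(Z)=\tfrac12(V_i-V_i'). \tag{5.1}
$$

Given $X$, the $V_i$ are independent. For $i\in S$ we have $V_i=-\xi_i$. For $i\notin S$ put $a=\lambda_i(X)\in[-1,1]$. If $|t|\le1$, then $s=-ta+t^2/2$ satisfies $|s|\le\frac32|t|$, and so $e^s\le1+s+s^2$. Hence
$$
\mathbf E[e^{tV_i}\mid X]=e^{td_ia}\big(1-d_i+d_ie^{s}\big)\le\exp\big(d_i(t^2/2+s^2)\big)\le\exp(3d_it^2).
$$
By (5.1) and convexity of the exponential,
$$
\log\mathbf E\exp\Big(\sum_it_id_i\lambda_i(Z)\Big)\le3\sum_id_it_i^2,
$$
provided that $|t_i|\le1$ for $i\notin S$.

Since $\bar Z=\mathbf E[Z\mid U]$ lies in $\mathcal M$, we may use (3.6) with $t_i=\lambda_i(\bar Z)/6$. This gives
$$
\tfrac16\mathbf Eq(\bar Z)\le I(Z;U)+\tfrac1{12}\mathbf Eq(\bar Z),
$$
that is, $\mathbf Eq(\bar Z)\le12I(Z;U)$.

Further, $\lambda_i(Z)^2\le1$ for $i\notin S$, and $\mathbf E\lambda_i(Z)^2\le1$ for $i\in S$ by (5.1). So $\mathbf Eq(Z)\le2n$. Thus (3.3) holds with $c_0=12$, and Lemma 3 provides an estimator with error at most $CL_n^{3/2}\rho$.

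Finally we condition the design on the event $\sum_i\eta_i\le4n$. This event has probability at least $1/2$, so the error at most doubles. □

If repetitions are allowed, then $\Lambda_n=n\Lambda_1$. In that case Theorem 2 holds for every $n$, with $\beta=\max\{1,\sup_{i,x}|\lambda_i(x)|/\delta\}$. For a fixed noise level it therefore determines the optimal polynomial rate in $n$, whenever there is one, for every class, norm and system of functionals in our setting. This extends the discussion of repetitions in [17, Section 9].

The logarithmic factor is not an artifact of the proof.

**Proposition 2.** *For each $n=4^J$, $J\ge1$, there is a problem of type (G), satisfying the assumption of Theorem 2 with $\beta=\delta=1$, such that*
$$
\rho_n\le\frac{15}{\sqrt n}\qquad\text{and}\qquad r_N\ge\frac{J^{3/2}}{4\sqrt{2n+N}}\quad\text{for all }N .
$$

*Proof.* Let $m_j=4^j$ and $Y=\bigoplus_{j=1}^J\mathbb R^{m_j}$, with norm $\|x\|=\sum_jm_j^{-3/2}\|x^{(j)}\|_1$. Let $\mathcal M$ be the cube $|x_i|\le1$. Each coordinate may be observed arbitrarily often.

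Take a method of size $N$, and let $N_i$ be the expected number of observations of coordinate $i$. Give the coordinates independent random signs and the moduli $\theta_i=\frac12(1+N_i)^{-1/2}$. By (2.1) the information on each sign is at most $1/8$. So coordinate $i$ has error at least $\theta_i/2$ by Lemma 1.

Let $N^{(j)}$ be the sum of the $N_i$ over block $j$. Two applications of Jensen's inequality bound the error from below by
$$
\frac14\sum_j\big(m_j+N^{(j)}\big)^{-1/2}\ge\frac14J^{3/2}(2n+N)^{-1/2}.
$$

To estimate $\rho_n$, take $X\ne0$ and put $v=\max_i\mathbf EX_i^2$ and $b=nv/6$. The available rate is $\Lambda_n(X)/2=3b$. On blocks with $m_j>b$ let $\hat X=0$. On the other blocks add Gaussian noise of variance $v(m_j/b)^{3/2}$ to each coordinate of $X$. By (2.1) and $\log(1+y^3)\le3y$,
$$
I(X;\hat X)\le\sum_{m_j\le b}\frac{m_j}2\log\big(1+(b/m_j)^{3/2}\big)\le\frac32\sum_{m_j\le b}\sqrt{bm_j}\le3b .
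$$
The distortion is at most
$$
\sqrt{\frac vb}\,\Big(\sum_{m_j\le b}(m_j/b)^{1/4}+\sum_{m_j>b}(b/m_j)^{1/2}\Big)\le\frac{15}{\sqrt n}. \qquad\square
$$

**Remark 2.** In Theorem 1 at least one factor $L_n$ is needed. Take the same cube with $A=\mathrm{Id}$, $\delta=1$, $n=\dim Y$ and the norm $\sum_jm_j^{-1}\|x^{(j)}\|_1$. Random signs of modulus $1/2$ give $\mathcal E\ge J/4$. The computation above, with $b=\mathbf E|X|^2/6$ and noise variances $6(m_j/b)^{1/2}$, gives $\rho_n\le15$.

## 6. Application to convolution equations

A central concern in [17] is whether a design fixed independently of the operator can be optimal. Since (1.2) sees only second moments, it allows designs to be compared without computing any rate.

Let $H=L_2(\mathbb T^d)$, and let $Y$ be a space of functions on $\mathbb T^d$ on which the translations $T_\tau$ form a strongly continuous group of isometries. Suppose that $\mathcal M$ is translation invariant and that $A$ commutes with translations. Examples are deconvolution and Symm's equation on a circle, with any invariant class and error norm as in Section 1.

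We write $r_n$ for the minimal error of free designs. We write $r_n^{\rm trig}$, $\rho_n^{\rm trig}$ and $\Lambda_n^{\rm trig}$ for case (G) with the functionals $\langle A\,\cdot\,,\psi\rangle$, where $\psi$ runs through the real orthonormal trigonometric system.

**Theorem 3.** *Let $\beta\ge1$, and suppose that $\sup_{x\in\mathcal M}|\langle Ax,\psi\rangle|\le\beta\delta$ for all but at most $n$ trigonometric functions $\psi$. Then*
$$
r^{\rm trig}_{4n}\le C\beta\,L_n^{3/2}\,r_n .
$$
*Suppose instead that repetitions are allowed on both sides, so that the competing design consists of any $n$ unit vectors observed with independent noise. Then the same bound holds for all $n$, with $\beta=\max\{1,\sup_{\mathcal M}|Ax|/\delta\}$.*

*Proof.* By Theorem 2 it suffices to show $\rho_n^{\rm trig}\le r_n$. Take a method $u$ of size $n$ with design $(\varphi_i)$ and error $\varepsilon$, and take a finitely valued $X$ in $\mathcal M$.

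Let $\tau$ be uniform on $\mathbb T^d$ and independent of everything else. Run the method on $T_\tau X\in\mathcal M$, and put $\hat X=T_\tau^{-1}u$. Then $\mathbf E\|X-\hat X\|\le\varepsilon$. By (2.1) and Parseval's identity,
$$
2\delta^2I(X;\hat X)\le\mathbf E\sum_i\langle T_\tau AX,\varphi_i\rangle^2=\sum_{k\in\mathbb Z^d}d_k\,\mathbf E|\widehat{AX}(k)|^2,\qquad d_k:=\mathbf E\sum_i|\hat\varphi_i(k)|^2 .
$$
Here $d_k=d_{-k}$ and $\sum_kd_k\le n$. Without repetitions, Bessel's inequality also gives $d_k\le1$. Combining the terms for $\pm k$ into a cosine and a sine, we see that in both cases the right side is at most $\Lambda^{\rm trig}_n(X)$. So $\Delta_X(\Lambda_n^{\rm trig}(X)/(2\delta^2))\le\varepsilon$. □

For Besov classes with exact data, Fourier sampling was compared with arbitrary linear information by Siegel [23]. Theorem 3 needs no smoothness scale and no sparsity. It rests on the presence of noise instead.

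## 7. Application to sequential designs

For convex symmetric classes and deterministic noise, choosing the functionals adaptively reduces the error by at most a factor of two [20]. With random noise, an adaptive method can use the noise as a source of randomness [21]. Our non-adaptive methods may already randomize, so that mechanism is of no help here. Nevertheless the gain can be exponential.

**Theorem 4.** *For every large integer $t$ there is a compact convex symmetric set $\mathcal M$ in a Euclidean space such that, for $A=\mathrm{Id}$, $\delta=1$ and Euclidean error, the following holds.*

(a) *A deterministic method which observes at most $2t^{10}$ distinct coordinates, in two stages, has error at most $C\mathcal E$.*

(b) *For free non-adaptive designs, $r_n\ge c\sqrt t\,\mathcal E$ for all $n\le e^t$.*

(c) *With exact data, $t^{10}$ fixed coordinates determine $x$ up to $C\mathcal E$.*

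By (c), the lower bound of [17] is already of order $\mathcal E$ at polynomial size. The exponential cost in (b) is caused by the noise alone.

*Proof.* Put
$$
d=t^6,\qquad l=t^4,\qquad m=\lceil e^t\rceil,\qquad R=t\sqrt d,\qquad\eta=\frac1{10t}.
$$
Choose unit vectors $u_1,\dots,u_m\in\mathbb R^l$ with $|\langle u_b,u_{b'}\rangle|\le1/t$ for $b\ne b'$. Normalized random sign vectors have this property with positive probability, because $2m^2e^{-t^2/2}<1$. Let
$$
\mathcal M:=\Big\{x=(p,v_1,\dots,v_m):\ v_b\in\mathbb R^d,\ \ \sum_b|v_b|\le R,\ \ p=\eta\sum_bv_bu_b^T\in\mathbb R^{d\times l}\Big\}.
$$
For $x\in\mathcal M$, with $|p|$ the Frobenius norm, we have
$$
|p|\le\sqrt d/10,\qquad|\eta^{-1}pu_b-v_b|\le\sqrt d\quad\text{for all }b. \tag{7.1}
$$

*The best possible accuracy.* Let $(v_1,\dots,v_t)$ be uniform on $\{\pm1/10\}^{td}$, and let the other blocks vanish. By (2.1) and (7.1), the full data carry information at most $td/100$. Lemma 1(b) gives $\mathcal E\ge\sqrt{td}/20$.

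*Proof of (c).* If $x\in\mathcal M$ has $p=0$, then (7.1) gives $|v_b|\le\sqrt d$ for all $b$. Hence $|x|^2\le R\sqrt d=td$. So the $dl=t^{10}$ entries of $p$ determine $x$ up to $2\sqrt{td}$.

*Proof of (a).* First observe $p+\Xi$, and compute $T_b=|(p+\Xi)u_b|^2-d$. Each $\Xi u_b$ is standard Gaussian in $\mathbb R^d$. Bernstein's inequality gives
$$
\mathbb P\big(|T_b-|pu_b|^2|>\eta^2d\big)\le4\exp(-c\eta^4d)\le4\exp(-c't^2).
$$
For large $t$, none of these $m$ events occurs, except with probability at most $e^{-t}$.

Select the blocks with $T_b>5\eta^2d$, and select none if there are more than $t$ of them. On the good event, (7.1) shows that $T_b>5\eta^2d$ forces $|v_b|>\sqrt d$, so there are at most $t$ such blocks. It also shows that all other blocks satisfy $|v_b|\le4\sqrt d$.

In the second stage observe the selected blocks and estimate them by their data. Estimate everything else by zero. This takes at most $dl+td\le2t^{10}$ observations in total. The expected error is at most
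$$
|p|+\big(4R\sqrt d\,\big)^{1/2}+\sqrt{td}+Re^{-t}\le C\sqrt{td}.
$$
This proves (a). The method can be run on the full data, so $\mathcal E\asymp\sqrt{td}$.

*Proof of (b).* Let $b$ be uniform on $\{1,\dots,m\}$, and let $V$ be independent and uniform on $\{\pm t\}^d$. Let $X\in\mathcal M$ have $v_b=V$ and all other blocks zero. The second moment operator of $(v_1,\dots,v_m)$ is $(t^2/m)\mathrm{Id}$. So, for $n\le e^t$,
$$
\tfrac12\Lambda_n(X)\le\mathbf E|p|^2+nt^2/m\le d/8 .
$$
If $I(X;\hat X)\le d/8$, then the $b$th block $\hat v_b$ of $\hat X$ satisfies
$$
I(V;\hat v_b)\le I(V;\hat X\mid b)\le I(X;\hat X)\le d/8 .
$$
Lemma 1(b) and Proposition 1 give $r_n\ge\rho_n\ge t\sqrt d/2\ge c\sqrt t\,\mathcal E$. □

Locating heavy blocks before measuring them is the idea behind the polynomial gains of Heinrich [10] and of Maiti, Xu and Jamieson [16]. For large gains of adaptive randomized methods with exact data see Kunsch, Novak and Wnuk [14]. The new ingredient above is the component $p$. It lies far enough below the noise to reveal little about the value of $v_b$, yet it reveals the index $b$ among exponentially many. Since observations cannot be repeated, it cannot be amplified.

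## 8. Concluding discussion

Above the thresholds of Theorems 1 and 2, and up to a logarithmic factor, the non-adaptive discretization of a linear inverse problem comes down to one comparison. For every prior on $\mathcal M$, the energy in the best $n$ functionals must pay for the information needed to describe the solution to the desired accuracy. One random design, built from the form (3.2), then serves all priors at once.

Several limitations should be kept in mind. The information complexity in [17] refers to an accuracy within a constant factor of $\mathcal E$, whereas Corollary 1 loses a factor $L_n^{3/2}$ in accuracy. Proposition 2 and Remark 2 show that no formula based on $\rho_n$ can avoid a logarithmic loss. For free designs we have only located its exponent between $1$ and $3/2$.

Below the thresholds we prove no upper bound, and Remark 1 shows that (1.2) can fail there. Fixed designs are obtained only under the condition of Theorem 1(b). Finally, the designs and estimators come from minimax theorems, and we make no claim about the cost of computing them.
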